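\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newcommand{\R}{\mathbb{R}}

\title{Stable compromises in additively separable games\\ from a separating hyperplane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Evidential cooperation in large worlds} (ECL) can be modeled as a game in which finitely many players each choose a vector of utilities from a compact convex set, and these vectors add up. \citet{treutlein} proved that such a game has a nonempty core, provided that coalitions expect worst-case Pareto optimal behavior from outsiders and deviate only when all members strictly gain. His proof rests on Scarf's theorem on balanced games.

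I give a short proof of the same theorem that needs only the inequality of arithmetic and geometric means and one separating hyperplane. It uses no balancedness, fixed point theorem, or pivoting argument. The idea is that the payoff vectors whose stability can be certified by a vector of weights form a convex set, and that a hyperplane separating this set from the feasible set would itself supply such weights.

I also give short proofs of Treutlein's folk theorems for dependency equilibria, for compact and for finite action sets, and of his result on common weights.
\end{abstract}

\section{Introduction}

Agents in distant parts of a large universe may be unable to interact and yet reason so similarly that one agent's choice is evidence about the choices of the others. ECL is the proposal that such agents should adopt a compromise between their values \citep{oesterheld}. \citet{treutlein} turns this proposal into a bargaining model and proves two kinds of existence results. First, some compromise is \emph{coalitionally stable}: no group of players does better by leaving it. Second, there are beliefs under which following a compromise is rational for each player.

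The first result is the deeper one. Its existing proof checks that the game has a characteristic function, shows that this function is balanced, and then invokes the theorem of \citet{scarf}, which supplies the stable point. In this note, I replace all three steps by a direct convexity argument.

\subsection{Summary}

\subsubsection{Coalitional stability}
The main result is Theorem~\ref{thm:core}, Treutlein's core theorem with its original hypotheses: finitely many players, additively separable utilities, compact convex feasible sets, and worst-case Pareto optimal responses by outsiders. After a translation, we may suppose that all contributions are nonnegative. Positive weights $\lambda$ then certify that a payoff vector $x$ is stable if each weighted payoff $\lambda_i x_i$ is at least the largest weighted sum of utilities that player $i$ can produce. Two certificates combine by taking their geometric mean, so the certified vectors form a convex set. One separation shows that the closure of this set contains a feasible point.

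\subsubsection{Dependency equilibria}
Suppose that a pure profile $\alpha$ gives everyone at least what they could get by responding to another profile $\beta$. Treutlein's folk theorem says that $\alpha$ is then a dependency equilibrium. I prove this with one formula for the beliefs: $\alpha$ is almost always played, and otherwise everyone trembles independently around $\beta$. The formula works for compact action sets with continuous utilities (Theorem~\ref{thm:folk}) and for finite Bayesian games (Theorem~\ref{thm:finite}).

\subsection{Outline}
\begin{itemize}
\item Section~\ref{sec:prelim} lists the notation and the standard facts I use.
\item Section~\ref{sec:core} proves the core theorem.
\item Section~\ref{sec:folk} proves the folk theorem, and Section~\ref{sec:conclusion} concludes.
\item Appendices~\ref{app:finite} and~\ref{app:weights} treat finite Bayesian games and common weights. The main proof does not depend on them or on Section~\ref{sec:folk}.
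\end{itemize}

\subsection{Related work}

The theorems below are due to \citet{treutlein}; my contribution lies in the proofs. Scarf's theorem has been proved by pivoting \citep{scarf}, by Kakutani's theorem \citep{shapleyvohra}, and by topological covering theorems \citep{shapley,bludov}. I know of no earlier proof of Theorem~\ref{thm:core} that avoids it.

The closest precedent for my argument concerns linear exchange markets, where each player divides one good among the players, so that each feasible set is a simplex with vertices on the coordinate axes. \citet{nenakov}, \citet{cornet}, and \citet{jain} describe the equilibria of these markets by inequalities that are convex in the logarithms of prices. Cornet derives existence for irreducible markets from Lagrangian duality. \citet{dgv}, whose account of this history I follow, derive it under a necessary and sufficient condition from the Karush--Kuhn--Tucker conditions and an induction. In these markets, my inequalities~\eqref{eq:cert} correspond to theirs with prices $\lambda_i x_i$, so the idea of convexity in logarithmic coordinates belongs to that literature. What I add is a formulation for arbitrary compact convex sets and the short separation step that gives existence.

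The individual steps also have older relatives. Step~1 below is the classical argument that competitive allocations lie in the core \citep{debreuscarf}. Step~2 resembles the proof by \citet{kingman} that the spectral radius is log-convex. Step~3 is in the spirit of \citet{hart}, who obtain correlated equilibria by duality.

Dependency equilibria are due to \citet{spohn}, who proves the folk theorem for two players. For finite normal form games, \citet{elsaliby} use independent trembles to show that Nash equilibria are dependency equilibria. They also show that a pure profile Pareto dominating a dependency equilibrium is again one, a result they credit to Spohn, Radzvilas, and Rothfus. My formula for the beliefs combines these two ideas and applies them to Treutlein's settings.

\section{Preliminaries}\label{sec:prelim}

The set of players is $N=\{1,\dots,n\}$, and a \emph{coalition} is a nonempty subset of $N$. Inequalities between vectors are coordinatewise, and sums of sets are Minkowski sums. Besides compactness, the main proof uses two facts.
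\begin{enumerate}
\item \emph{Means.} If $a,b>0$ and $\theta\in[0,1]$, then $a^\theta b^{1-\theta}\le\theta a+(1-\theta)b$.
\item \emph{Separation.} If $K,C\subseteq\R^n$ are disjoint nonempty convex sets, with $K$ compact and $C$ closed, then some $w\in\R^n$ satisfies $\max_{y\in K}w^\top y<\inf_{x\in C}w^\top x$ \citep[Cor.~11.4.2]{rockafellar}.
\end{enumerate}

\section{Coalitional stability}\label{sec:core}

I begin with an example of a certificate and then state the theorem. The work is done in Section~\ref{sec:nonneg}, and Section~\ref{sec:translate} deduces the theorem by a translation.

\subsection{Example}

\begin{example}
Consider the following game from \citet[Sec.~6.2]{treutlein}. Each player produces a mixture of the utility vectors in their row:
\[
\begin{array}{c|ccc}
1&(3,0,0)&(2.5,2.5,0)&(2,2,2)\\
2&(0,3,0)&(2.5,2.5,0)&(2,2,2)\\
3&(0,0,3)&(0.5,0.5,0)&
\end{array}
\]
Suppose that a coalition receives nothing from outsiders, and take the feasible payoff $x=(5,5,3)$. Under the weights $\lambda=(2,2,1)$, the largest weighted sums that the three players can produce are $10$, $10$, and $3$. These are exactly the numbers $\lambda_ix_i$. Thus no coalition can produce more weighted utility than its members already receive, and $x$ is stable.
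\end{example}

\subsection{Formal setup}

In an \emph{additively separable game}, each player $i$ chooses a vector $y_i$ from a nonempty compact convex set $F_i\subseteq\R^n$. The coordinate $y_{i,j}$ is the utility that $i$ produces for $j$. The feasible payoffs form the set $F:=\sum_{i\in N}F_i$. This includes games with finitely many actions and mixed strategies, where the $F_i$ are polytopes. The disagreement point of the bargaining model plays no role here.

For a coalition $P$, let $H_P$ be the set of profiles $y\in\prod_{i\in P}F_i$ that are Pareto optimal for $P$, when member $j$ evaluates $y$ by $\sum_{i\in P}y_{i,j}$. By compactness, every profile is weakly dominated by one in $H_P$: among the profiles at least as good for all members, maximize the members' total utility. The \emph{worst-case Pareto optimal payoffs} are
\begin{equation}\label{eq:A}
A_{i,j}:=\inf\{y_{i,j}\mid i\in P\subseteq N,\ y\in H_P\}.
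\end{equation}
These numbers are finite. Treutlein writes a minimum here; using the infimum removes the need for it to be attained. I write $A_i$ for the vector $(A_{i,j})_{j\in N}$.

\begin{defn}[$A$-core]
A coalition $P$ \emph{blocks} $x\in\R^n$ if there is $y\in\prod_{i\in P}F_i$ with
\begin{equation}\label{eq:block}
x_j<\sum_{i\in P}y_{i,j}+\sum_{i\notin P}A_{i,j}\qquad\text{for all }j\in P.
\end{equation}
The \emph{$A$-core} consists of the vectors that are bounded above by a point of $F$ and are blocked by no coalition.
\end{defn}

\begin{thm}[\citealp{treutlein}, Sec.~6.2]\label{thm:core}
In every additively separable game, with $A$ as in~\eqref{eq:A}, the $A$-core contains a point of $F$.
\end{thm}

\subsection{Nonnegative contributions}\label{sec:nonneg}

First, I treat the case in which contributions are nonnegative and outsiders contribute nothing.

\begin{prop}\label{prop:nonneg}
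Let $K_1,\dots,K_n\subseteq\R^n_{\ge0}$ be nonempty, compact, and convex, and let $K:=\sum_iK_i$. Then there is $x\in K$ such that no coalition $P$ and vectors $z_i\in K_i$, $i\in P$, satisfy
\begin{equation}\label{eq:block0}
x_j<\sum_{i\in P}z_{i,j}\qquad\text{for all }j\in P.
\end{equation}
\end{prop}

\begin{proof}
Say that $\lambda\in\R^n_{>0}$ \emph{certifies} $x\in\R^n$ if
\begin{equation}\label{eq:cert}
\lambda^\top z\le\lambda_ix_i\qquad\text{for all }i\in N\text{ and }z\in K_i.
\end{equation}
Let $D$ be the set of vectors that have a certificate. It is nonempty, lies in $\R^n_{\ge0}$, and is closed under increasing coordinates.

\emph{Step 1: No point of the closure $\overline D$ satisfies~\eqref{eq:block0}.} If $\lambda$ certifies $x$, then for any $P$ and any $z_i\in K_i$, nonnegativity gives
\[
\sum_{j\in P}\lambda_j\sum_{i\in P}z_{i,j}\le\sum_{i\in P}\lambda^\top z_i\le\sum_{i\in P}\lambda_ix_i,
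\]
which rules out~\eqref{eq:block0}. Since~\eqref{eq:block0} is an open condition on $x$, it also fails on $\overline D$.

\emph{Step 2: $D$ is convex.} Let $\lambda$ certify $x$, let $\lambda'$ certify $x'$, and let $\theta\in[0,1]$. Put $\mu_j:=\lambda_j^\theta(\lambda'_j)^{1-\theta}$. For $z\in K_i$, the inequality of means gives
\[
\sum_j\frac{\mu_j}{\mu_i}z_j\le\theta\sum_j\frac{\lambda_j}{\lambda_i}z_j+(1-\theta)\sum_j\frac{\lambda'_j}{\lambda'_i}z_j\le\theta x_i+(1-\theta)x'_i.
\]
So $\mu$ certifies $\theta x+(1-\theta)x'$.

\emph{Step 3: $\overline D$ meets $K$.} Otherwise, separation gives $w$ with
\begin{equation}\label{eq:sep}
\max_{y\in K}w^\top y<\inf_{x\in D}w^\top x.
\end{equation}
We have $w\ge0$, since a negative coordinate would make the infimum $-\infty$. Adding a small $\varepsilon>0$ to each coordinate of $w$ does not lower the right side, as $D\subseteq\R^n_{\ge0}$, and it changes the left side continuously. Hence we may assume $w\in\R^n_{>0}$. But then $w$ certifies the vector $x$ defined by $w_ix_i=\max_{z\in K_i}w^\top z$, and
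\[
w^\top x=\sum_{i\in N}\max_{z\in K_i}w^\top z=\max_{y\in K}w^\top y,
\]
contradicting~\eqref{eq:sep}. By Step~1, any point of $\overline D\cap K$ is as required.
\end{proof}

\subsection{Existence of core allocations}\label{sec:translate}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
Let $K_i:=(F_i-A_i)\cap\R^n_{\ge0}$, a compact convex set. By~\eqref{eq:A}, we have $y_i-A_i\in K_i$ whenever $y\in H_P$ and $i\in P$. In particular, $K_i$ is nonempty. Take $x$ from Proposition~\ref{prop:nonneg} and put $x^*:=x+\sum_{i\in N}A_i\in F$.

Suppose that $P$ blocks $x^*$ using a profile $y$. Passing to a weakly dominating profile, we may take $y\in H_P$. Subtracting $\sum_{i\in N}A_{i,j}$ from both sides of~\eqref{eq:block} then gives~\eqref{eq:block0} with $z_i=y_i-A_i\in K_i$. This contradicts the choice of $x$.
\end{proof}

\subsection{Observations}

The closure in Step~3 is needed. For $K_1=\{(0,1)\}$ and $K_2=\{(0,0)\}$, the only feasible point is $(0,1)$, whereas every certified point has $x_1\ge\lambda_2/\lambda_1>0$.

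If every $K_i$ contains a strictly positive vector, however, each $x\in\overline D\cap K$ has a certificate. Take certified points converging to $x$, scale their certificates to sum to $1$, and pass to a convergent subsequence. The limit $\lambda$ satisfies~\eqref{eq:cert}, and choosing $z$ strictly positive shows that $\lambda_i>0$. Now write $x=\sum_iz_i$ with $z_i\in K_i$. The inequalities $\lambda^\top z_i\le\lambda_ix_i$ add up to an equality, so each is an equality. In this case, the stable compromise has a simple description: every player maximizes the same weighted sum over their set $K_i$, and receives as much weighted utility as they produce.

\section{Dependency equilibria}\label{sec:folk}

\subsection{Formal setup}

Let $T$ be a set of $m$ types. Type $t$ has a nonempty compact set of actions $\mathcal A_t$ in a Euclidean space and a continuous utility function $EU_t$ on $\mathcal A:=\prod_t\mathcal A_t$. Treutlein's Bayesian bargaining game is the special case where $\mathcal A_t\subseteq\R^m$ is convex and
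\[
EU_t(\gamma)=\gamma_{t,t}+(n-1)\sum_{t'\in T}p(t'\mid t)\gamma_{t',t}
\]
for given beliefs $p$. For a Borel probability measure $q$ on $\mathcal A$ and a Borel set $B\subseteq\mathcal A_t$, write $EU_t(q;B):=\mathbb E_{\gamma\sim q}[EU_t(\gamma)\mid\gamma_t\in B]$. Open sets are open relative to $\mathcal A_t$.

\begin{defn}[Dependency equilibrium]
A profile $\alpha\in\mathcal A$ is a \emph{dependency equilibrium} if there are probability measures $q_r$, converging weakly to the Dirac measure $\delta_\alpha$ and having marginals of full support, such that
\[
\lim_{r\to\infty}EU_t(q_r;B)\ge\lim_{r\to\infty}EU_t(q_r;B')
\]
for every type $t$, every Borel set $B\subseteq\mathcal A_t$ containing $\alpha_t$, and every nonempty open $B'\subseteq\mathcal A_t$.
\end{defn}

\subsection{The folk theorem}

\begin{thm}[\citealp{treutlein}, Sec.~5.5]\label{thm:folk}
Let $\alpha,\beta\in\mathcal A$ satisfy $EU_t(\alpha)\ge EU_t(\beta_{-t},b)$ for all $t\in T$ and $b\in\mathcal A_t$. Then $\alpha$ is a dependency equilibrium.
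\end{thm}

\begin{proof}
Fix probability measures $\mu_t$ of full support on $\mathcal A_t$, for instance by putting atoms on a countable dense subset. With $\varepsilon:=1/r$, let
\[
q_r:=(1-\varepsilon)\delta_\alpha+\varepsilon\bigotimes_{t\in T}\bigl((1-\varepsilon)\delta_{\beta_t}+\varepsilon\mu_t\bigr).
\]
These measures converge to $\delta_\alpha$ and have full support. Now condition on $\gamma_t\in B$.

If $\alpha_t\in B$, then $\alpha$ has conditional probability at least $1-\varepsilon$, so $EU_t(q_r;B)\to EU_t(\alpha)$.

If $B$ is nonempty and open with $\alpha_t\notin B$, only the product measure contributes. By independence, $\gamma_{-t}=\beta_{-t}$ with conditional probability at least $(1-\varepsilon)^{m-1}$. The conditional law of $\gamma_t$ converges in total variation to a measure $\kappa$, namely $\delta_{\beta_t}$ if $\beta_t\in B$ and $\mu_t(\cdot\mid B)$ otherwise. Since $EU_t$ is bounded,
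\[
EU_t(q_r;B)\to\int EU_t(\beta_{-t},b)\,d\kappa(b)\le EU_t(\alpha).\qedhere
\]
\end{proof}

The hypothesis holds whenever $\beta$ is a Bayesian Nash equilibrium, meaning that $EU_t(\beta)\ge EU_t(\beta_{-t},b)$ for all $t$ and $b$, and $\alpha$ weakly Pareto dominates $\beta$. In particular, it holds for a profile realizing the Nash bargaining solution with $\beta$ as the disagreement outcome.

\section{Conclusion and future work}\label{sec:conclusion}

In additively separable games, nonemptiness of the core under worst-case Pareto optimal responses is a consequence of convex separation. The proof suggests two questions.
\begin{itemize}
\item The certified payoffs are described by inequalities that are convex in $x$ and $\log\lambda$. How efficiently can one use them to compute an exact core point when the $F_i$ are polytopes?
\item Which utilities that are not additively separable still admit a convex set of certified payoffs whose closure meets the feasible set?
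\end{itemize}

\appendix

\section{The folk theorem in finite Bayesian games}\label{app:finite}

Let the sets of actions $S$ and types $T$ be finite. Type vectors $t\in T^n$ are drawn from a prior $p$ under which each type of each player has positive probability, and player $i$ has utility $u_i(a,t)$ for $a\in S^n$. A \emph{joint strategy distribution} $q$ assigns to each $t$ a distribution $q(\cdot\mid t)$ on $S^n$. Its conditional expected utilities are
\[
EU_i(q;a_i,t_i):=\sum_{t_{-i}}p(t_{-i}\mid t_i)\sum_{a_{-i}}q(a_{-i}\mid a_i,t)\,u_i(a,t).
\]
For a mixed profile $\sigma$, define $EU_i(\sigma_{-i},a_i;t_i)$ by the same formula with $\prod_{j\ne i}\sigma_j(a_j\mid t_j)$ in place of $q(a_{-i}\mid a_i,t)$. For a pure profile $\alpha$, put $\alpha(t):=(\alpha_j(t_j))_{j\in N}$ and $EU_i(\alpha;t_i):=\sum_{t_{-i}}p(t_{-i}\mid t_i)u_i(\alpha(t),t)$.

The profile $\alpha$ is a dependency equilibrium if there are joint strategy distributions $q_r$, giving positive probability to every action of every player and type, such that $q_r(\cdot\mid t)\to\delta_{\alpha(t)}$ for all $t$, and $a_i=\alpha_i(t_i)$ maximizes $\lim_rEU_i(q_r;a_i,t_i)$ for all $i$ and $t_i$.

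\begin{thm}[\citealp{treutlein}, Sec.~4.5]\label{thm:finite}
If a pure profile $\alpha$ and a mixed profile $\sigma$ satisfy $EU_i(\alpha;t_i)\ge EU_i(\sigma_{-i},a_i;t_i)$ for all $i$, $t_i$, and $a_i$, then $\alpha$ is a dependency equilibrium.
\end{thm}

\begin{proof}
Let $\mu$ be uniform on $S$, let $\varepsilon:=1/r$, and put
\[
q_r(\cdot\mid t):=(1-\varepsilon)\delta_{\alpha(t)}+\varepsilon\bigotimes_{j\in N}\bigl((1-\varepsilon)\sigma_j(\cdot\mid t_j)+\varepsilon\mu\bigr).
\]
This has full support and converges to $\delta_{\alpha(t)}$. Given $t$ and $a_i=\alpha_i(t_i)$, the outcome $\alpha(t)$ has probability at least $1-\varepsilon$, so $EU_i(q_r;a_i,t_i)\to EU_i(\alpha;t_i)$. Given any other $a_i$, only the product measure contributes. Then $q_r(a_{-i}\mid a_i,t)\to\prod_{j\ne i}\sigma_j(a_j\mid t_j)$, so $EU_i(q_r;a_i,t_i)\to EU_i(\sigma_{-i},a_i;t_i)\le EU_i(\alpha;t_i)$.
\end{proof}

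\section{Common weights}\label{app:weights}

For completeness, I note that Treutlein's result on weighted sums follows from the textbook supporting hyperplane argument, without Lagrange multipliers. Weights are scaled to unit length, as in his proof.

\begin{prop}[\citealp{treutlein}, Sec.~3.3]
In an additively separable game, let $\mu_1,\dots,\mu_n\in\R^n_{\ge0}$ be unit vectors, let $y_i$ maximize $\mu_i^\top z$ over $z\in F_i$, and let $x:=\sum_iy_i$.
\begin{enumerate}
\item[(i)] If the $\mu_i$ are all equal and strictly positive, then $x$ is Pareto optimal in $F$.
\item[(ii)] If $x$ is Pareto optimal in $F$ and each boundary $\partial F_i$ is a smooth $(n-1)$-dimensional manifold, then the $\mu_i$ are all equal.
\end{enumerate}
\end{prop}

\begin{proof}
A linear function is maximized over $F$ at $x$ exactly when it is maximized over each $F_i$ at $y_i$. This gives (i). For (ii), the convex sets $F$ and $x+\R^n_{>0}$ are disjoint, so a hyperplane weakly separates them \citep[Thm.~11.3]{rockafellar}. Thus $x$ maximizes $w^\top y$ over $y\in F$ for some unit vector $w\ge0$. Both $w$ and $\mu_i$ are then normal to $\partial F_i$ at $y_i$. The normal space is a line and both vectors are nonnegative, so $\mu_i=w$.
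\end{proof}

\end{document}
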